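\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\s}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
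\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\title{Outlier-Robust PCA at the Cost of Lanczos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust principal component analysis (PCA), an adversary replaces an $\eps$-fraction of $n$ samples in $\R^d$, and one must still find a direction of nearly maximal variance. For subgaussian data, the fastest known algorithm reaches the near-optimal relative error $\gamma=O(\eps\log(1/\eps))$ with $\tO(\gamma^{-2})$ matrix-vector products. On clean data, the Lanczos method needs only $\tO(\gamma^{-1/2})$. We give a robust algorithm that uses $\tO(\max\{\gamma,\gap\}^{-1/2})$ products, where $\gap$ is the unknown relative eigengap. This is optimal up to logarithmic factors even without outliers, and it holds for every dataset with stable inliers. A second implementation runs in time $\tO(nd)$ at the usual sample size $n\gtrsim d/\eps^2$. We also improve the error: up to a precision term, the lost variance drops from $O(\gamma\lambda_1)$ to $O(\gamma\lambda_2)$, where $\lambda_1\geq\lambda_2$ are the top eigenvalues of the covariance.
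\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis (PCA) looks for the directions along which a distribution varies most. Let $\s$ be the covariance of a distribution on $\R^d$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_d$. Given samples, arranged as the rows of a matrix $\bX\in\R^{n\times d}$, we want a unit vector $u$ with small error
\[
\err(u):=\lambda_1-u^\top\s u\;.
\]
The cost of this task is well understood for clean data. Write $\gap:=1-\lambda_2/\lambda_1$. With enough samples, the Lanczos method reaches error $\gamma\lambda_1$ after $\tO(\max\{\gamma,\gap\}^{-1/2})$ products of $\bX$ or $\bX^\top$ with a vector~\cite{KW92}.

A single planted point, however, can determine the top eigenvector of $\bX^\top\bX$. We work in the standard model of adversarial outliers.

\begin{definition}[Strong Contamination Model]\label{def:strong}
A multiset of $n$ points is an $\eps$-corrupted sample from $D$ if it is obtained from $n$ independent draws from $D$ by an adversary who sees all the draws and then changes at most $\eps n$ of them arbitrarily.
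\end{definition}

For subgaussian $D$, error $O(\gamma\lambda_1)$ with $\gamma=\eps\log(1/\eps)$ is achievable in polynomial time~\cite{JLT20}, and this is nearly optimal for a worst-case $\s$. Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP23} achieved the same error in time $\tO(nd/\gamma^2)$. Their algorithm multiplies by the data matrix $\tO(\gamma^{-2})$ times, which is the fourth power of the Lanczos count. They asked whether Chebyshev approximation can speed it up, and whether an eigengap helps. We show that robustness costs only logarithmic factors, with or without an eigengap.

\subsection{Our Results}\label{sec:results}

We first state our result for subgaussian distributions. It follows from Theorem~\ref{thm:general}, which needs only the stability condition used in~\cite{DKPP23}.

\begin{theorem}[Faster and More Accurate Robust PCA]\label{thm:main}
Let $\eps>0$ be at most a small constant, let $\gamma=\eps\log(1/\eps)$, and let $\eta\in(0,1)$ be a precision parameter. Let $D$ be a mean-zero subgaussian distribution with unknown covariance $\s$. There is an algorithm that takes $\eps$, $\eta$ and an $\eps$-corrupted sample from $D$ of size $n\geq Cd/\eps^2$, for a large constant $C$, and runs in time $nd\cdot\mathrm{polylog}(nd/(\eps\eta))$. With probability at least $0.99$, it returns a unit vector $u$ with
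\begin{equation}\label{eq:main}
\err(u)\;\leq\;O(\gamma\lambda_1)\cdot\min\left\{1,\ \frac{\lambda_2-\lambda_d+\gamma\lambda_2}{\lambda_1-\lambda_2}\right\}+\eta\lambda_1\;.
\end{equation}
\end{theorem}

The minimum is read as $1$ when $\lambda_1=\lambda_2$. The closest earlier result is \cite[Theorem 1.2]{DKPP23}, which has the same hypotheses. Theorem~\ref{thm:main} strengthens both of its conclusions.
\begin{itemize}
\item (Runtime) The time drops from $\tO(nd/\eps^2)$ to $\tO(nd)$, with no polynomial factor in $1/\eps$.
\item (Error) The first term of \eqref{eq:main} is always $O(\gamma\lambda_2)$, compared with $O(\gamma\lambda_1)$ before. For a spiked covariance, where $\lambda_2=\lambda_d$, it is $O(\gamma^2\lambda_1\lambda_2/(\lambda_1-\lambda_2))$. This is quadratic in $\gamma$, and it is optimal up to a factor $\log^2(1/\eps)$ (Appendix~\ref{app:lower}). The algorithm does not need to know whether $\s$ is spiked.
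\end{itemize}

\subsubsection*{Optimal Number of Matrix-Vector Products}

Our main contribution concerns the number of products with $\bX$ and $\bX^\top$. This number governs the time on sparse or implicitly given data, as well as the number of passes over the data. In the next statement $\gamma$ is the stability parameter of the inliers (Definition~\ref{def:stable}), and $n$ is unrestricted.

\begin{theorem}[Robust PCA at the Cost of Lanczos; see Theorem~\ref{thm:general}]\label{thm:matvec}
Suppose that the inliers are $(20\eps,\gamma)$-stable, and put $s=\max\{\gamma,\gap\}$. There is an algorithm that does not know $\gap$ and with high probability returns a unit vector $u$ with $\err(u)\leq O(\gamma\lambda_2)+\eta\lambda_1$. It accesses the data only through $\tO(1/\sqrt{s})$ products with $\bX$ and $\bX^\top$, and it runs in time $\tO((\mathrm{nnz}(\bX)+n+d)/\sqrt{s})$. A second implementation runs in time $\tO(nd+n^{3/4}d^{5/4}/\sqrt{s})$.
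\end{theorem}

This improves \cite[Theorem 3.1]{DKPP23} and settles both of the runtime questions above. The second running time matches that of the non-robust algorithm of~\cite{GHJ16} on dense matrices of stable rank $\Theta(d)$. The number of products is optimal up to logarithmic factors. This follows by a short reduction from the lower bound of Simchowitz, El Alaoui and Recht~\cite{SER18}.

\begin{proposition}\label{prop:lower}
Let $s\in(0,1/2]$, let $d\geq\mathrm{poly}(1/s)$, and let $n$ be arbitrary. Consider an algorithm that accesses $n$ clean samples from $\cN(0,\s)$ only through products with $\bX$ and $\bX^\top$. Suppose that, for every $\s$ with $\gap\geq s/3$, it achieves $\err(u)\leq s\lambda_1/12$ with probability at least $2/3$. Then it uses $\Omega(\log(d)/\sqrt{s})$ products.
\end{proposition}

\subsection{Our Techniques}

A filtering algorithm keeps weights $w$ on the points. It lowers them until the weighted second moment matrix $\bA_w$ has norm close to $\lambda_1$. The algorithm of~\cite{DKPP23} filters along $\bA_w^p\omega$ for a Gaussian vector $\omega$, and it tracks the potential $\tr(\bA_w^{2p+1})$. It pays one factor $1/\gamma$ for the degree $p$. It pays a second because a round is only guaranteed to shrink the potential by a factor $1-\gamma$. Chebyshev approximation addresses the first factor alone, which would leave $\gamma^{-3/2}$.

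We use the resolvent $\bR=(\mu\bI-\bA_w)^{-1}$, with a shift $\mu$ slightly above $\|\bA_w\|$. Our potential is $\tr(\bR^{2p+1})$ for a logarithmic $p$, and we aim to \emph{halve} it in one round. For this it suffices to find new weights whose resolvent $\bR_+$ makes $\tr(\bR^{2p}\bR_+)$ small. There are two obstacles.

First, this trace is not linear in the new weights, so it is not an average of scores that a filter could push down. We therefore solve for the filtering direction and the new weights together. For a vector $z$, we minimize
\[
\frac{\mu}{2}\|y\|^2-\frac1n\sum_i w_i\,\rho(x_i^\top y)-z^\top y\;,
\]
where $\rho$ is a smoothed Huber function. The choice $\rho(t)=t^2/2$ would give $y=\bR z$. With the Huber function the problem is still smooth and strongly convex, with condition number $O(1/\gamma)$, so accelerated gradient descent solves it in $\tO(\gamma^{-1/2})$ steps. We then multiply $w_i$ by the curvature $\rho''(x_i^\top y)$. With this update, \emph{the new resolvent is exactly the Jacobian of the map $z\mapsto y$}. For $z=\bR^p\omega$, Stein's lemma gives
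\[
\E\,\tr(\bR^{2p}\bR_+)=\E[z^\top y]\;.
\]
Thus one vector controls the whole trace, even though the new weights were computed from that vector. If $y$ is usually short, the potential falls. If $y$ is long and the update removes little mass, then $y$ is a direction of large true variance, and we lower $\mu$.

Second, the update must remove more outlier mass than inlier mass, or the error would pick up a factor $\mathrm{polylog}(d)$. One usually arranges this by tuning the threshold after seeing the direction. Here the direction depends on the threshold, and Stein's lemma needs a threshold that does not depend on $z$. We use two independent vectors. The first locates a threshold at which many outliers are removed. That removal pays for filtering with the second vector at half this threshold and at all larger ones. With constant probability, one of these filters halves the potential.

To exploit an eigengap, we run the same procedure on the data projected orthogonally to the current estimate. This bounds the second eigenvalue of $\bA_w$. The convex problems are then ill-conditioned along one known direction only, which we handle by bisection. The same bound on the second eigenvalue yields the improved error.

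\subsection{Related Work}

Efficient robust estimation in high dimensions began with~\cite{DKK16,LRV16}, and the filtering method originates in~\cite{DKK16}. For mean estimation, \cite{CDG19} obtained time $\tO(nd)/\mathrm{poly}(\eps)$, and \cite{DHL19} removed the polynomial dependence on $\eps$. For regression, \cite{JLST21} combined filtering with acceleration. Their fast covariance filter controls the operator norm up to a constant factor, whereas PCA needs a factor $1+O(\gamma)$.

Robust PCA in our model was studied in~\cite{XCM13,KSKO20,JLT20,DKPP23}. The algorithm of~\cite{DKPP23} was extended to $k$ components in time $\tO(ndk/\gamma^2)$ by~\cite{JKL24}. Later work treats additional local corruptions~\cite{PP24}, sparse problems~\cite{IP26}, and applications to single-index models~\cite{DCB26}. We know of no published improvement to the factor $\gamma^{-2}$. Algorithms designed for the Gaussian spiked model were already known to have near-optimal error in that model~\cite{BDLS17,DKKPS19,DKKPP24}. See~\cite{CGR18} for minimax rates without computational constraints.

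Several of our ingredients are borrowed. The stability condition and the use of a trace potential with a random filtering direction follow~\cite{DKPP22,DKPP23}. Shift-and-invert with a decreasing shift, and its implementation by variance reduction, follow~\cite{GHJ16}. Traces of powers of a resolvent are the barrier functions of spectral sparsification~\cite{BSS12,ALO15}. The loss function goes back to Huber~\cite{Hub64}, and the Gaussian identity to Stein~\cite{Ste81}. To our knowledge, the filter based on the curvature of the loss, its analysis by Stein's lemma, and the two-vector threshold rule are new.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite (PSD) order, $t_+=\max\{t,0\}$, and $Df$ for the Jacobian of $f$. The rows of $\bX$ are $x_1,\dots,x_n\in\R^d$, with $d\geq2$. For $w\in[0,1]^n$, let
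\[
\bA_w:=\frac1n\sum_{i=1}^n w_ix_ix_i^\top\;.
\]
Inequalities between weight vectors are entrywise. The failure probability is $\delta\in(0,1)$, and $\ell:=\log(nd/(\eps\delta))$. The notation $\tO$ hides powers of $\ell$ and $\log(2/\eta)$. Real arithmetic, roots and Gaussian draws have unit cost.

A \emph{product} is one multiplication of $\bX$ or $\bX^\top$ by a vector. We say that a procedure has \emph{cost $\cC(s)$} if it has both of the following implementations.
\begin{enumerate}[label=(\alph*),nosep]
\item One accesses the data only through $\tO(s^{-1/2})$ products and uses $\tO((n+d)s^{-1/2})$ other operations.
\item The other runs in time $\tO(nd+n^{3/4}d^{5/4}s^{-1/2})$.
\end{enumerate}

A mean-zero distribution with covariance $\s$ is \emph{subgaussian} if $\E\exp(v^\top x)\leq\exp(c\,v^\top\s v)$ for all $v\in\R^d$, where $c$ is a fixed constant.

\subsection{Miscellaneous Facts}

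\begin{fact}[{\cite{JLT20}; see \cite[Section 2.1]{DKPP23}}]\label{fact:trace}
If $0\preceq\bB\preceq\bA$ and $q$ is a positive integer, then $\tr(\bB^{q+1})\leq\tr(\bA^q\bB)$.
\end{fact}

\begin{fact}[{see \cite[Section 2.1]{DKPP23}}]\label{fact:quad}
Let $W=z^\top\bM z$, where $z$ is a centered Gaussian vector and $\bM\succeq0$. Then $\E W^2\leq3(\E W)^2$ and $\Pr[W\geq\E W/16]\geq1-\sqrt{e}/4>7/12$.
\end{fact}

\begin{fact}[Stein's lemma~\cite{Ste81}]\label{fact:stein}
Let $f:\R^d\to\R^d$ be continuously differentiable and Lipschitz, and let $z\sim\cN(0,\bC)$. Then $\E[z^\top f(z)]=\E\,\tr(\bC\,Df(z))$.
\end{fact}

\begin{fact}\label{fact:opt}
Let $F:\R^d\to\R$ satisfy $\sigma\bI\preceq\nabla^2F\preceq\mu\bI$ with $\sigma>0$, and let $\tau\in(0,1)$.
\begin{enumerate}[label=(\roman*),nosep]
\item Accelerated gradient descent~\cite{Nes04} finds $y$ with $F(y)-\min F\leq\tau(F(0)-\min F)$ using $O(\sqrt{\mu/\sigma}\log(2/\tau))$ gradients.
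\item Suppose that $F$ is the average of $N$ functions with Hessians between $-\mu'\bI$ and $\mu\bI$, where $\mu'\geq\mu$. Then Katyusha~X~\cite[Section 4]{All18} achieves the same bound in expectation. The expected number of component gradients is $O\big((N+N^{3/4}(\mu\mu')^{1/4}\sigma^{-1/2})\log(2/\tau)\big)$.
\end{enumerate}
Both methods use $O(d)$ further operations per gradient.
\end{fact}

Nearly all of our computation takes place in the following solver. The proof is in Appendix~\ref{app:prelim}.

\begin{lemma}[Solver]\label{lem:solver}
Let $\rho_1,\dots,\rho_n$ satisfy $0\leq\rho_i''\leq1$, with each $\rho_i'$ computable in constant time. Let
\begin{equation}\label{eq:F}
F(y)=\frac\mu2\|y\|^2-\frac1n\sum_iw_i\rho_i(x_i^\top y)-z^\top y\;.
\end{equation}
Suppose that $\bA_w\preceq(1-s)\mu\bI$, and let $\tau\in(0,1)$. Then one can find $y$ with $\|\nabla F(y)\|\leq\tau\|\nabla F(0)\|$ using $O(s^{-1/2}\log\frac{2}{s\tau})$ products and $O(n+d)$ other operations per product. Alternatively, one can find such a $y$, with certainty, in expected time $O((nd+n^{3/4}d^{5/4}s^{-1/2})\log\frac2{s\tau})$. This running time has an exponential tail.
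\end{lemma}

\subsection{Stability Condition on Inliers}

\begin{definition}[Stability Condition~\cite{JLT20,DKPP23}]\label{def:stable}
A distribution $G$ on $\R^d$ is $(\eps,\gamma)$-stable with respect to $\s\succeq0$ if every $c:\R^d\to[0,1]$ with $\E_G[c(x)]\geq1-\eps$ satisfies
\[
(1-\gamma)\s\preceq\frac{\E_G[c(x)xx^\top]}{\E_G[c(x)]}\preceq(1+\gamma)\s\;.
\]
\end{definition}

\begin{setting}\label{set:main}
We have $0<20\eps\leq\gamma\leq\gamma_0$ for a small absolute constant $\gamma_0$. The uniform distribution on $x_1,\dots,x_n$ equals $(1-\eps)G+\eps B$, where $G$ is $(20\eps,\gamma)$-stable with respect to $\s$ and $B$ is arbitrary. The algorithm knows $\eps$ and $\gamma$.
\end{setting}

Accordingly, we split the mass $1/n$ of index $i$ into an inlier mass $g_i\geq0$ and an outlier mass $b_i\geq0$, with $\sum_ig_i=1-\eps$ and $\sum_ib_i=\eps$. Repeated points share their masses equally. Stability also applies to weights that depend on the index, since we may average them over repeated points.

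\begin{lemma}\label{lem:stab}
In Setting~\ref{set:main}, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\sum_ig_ix_ix_i^\top\preceq(1+\gamma)\s$.
\item If $c\in[0,1]^n$ and $\sum_ig_ic_i\leq\eps$, then $\sum_ig_i(1-c_i)x_ix_i^\top\succeq(1-2\gamma)\s$.
\item If $L\geq3\gamma\,y^\top\s y/\eps$, then $\sum_ig_i((x_i^\top y)^2-L)_+\leq3\gamma\,y^\top\s y\leq\eps L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is stability with weight $1$. Part (ii) is stability with weight $1-c$, together with $\sum_ig_i(1-c_i)\geq1-2\eps$ and $2\eps\leq\gamma$. Subtracting (ii) from (i) gives $\sum_ig_ic_i(x_i^\top y)^2\leq3\gamma\,y^\top\s y$ for every $c$ as in (ii).

Let $U=\{i:(x_i^\top y)^2>L\}$. If $U$ had inlier mass above $\eps$, some $c$ supported on $U$ would have $\sum_ig_ic_i=\eps$. The last sum would then exceed $\eps L$, a contradiction. So we may take $c$ to be the indicator of $U$, which proves (iii).
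\end{proof}

\subsection{Filtering}

Call $w\in[0,1]^n$ \emph{safe} if $\sum_ig_i(1-w_i)\leq\sum_ib_i(1-w_i)$. The all-ones vector is safe. If $w$ is safe, then $w'\leq w$ is safe whenever
\begin{equation}\label{eq:safe-step}
\sum_ig_i(w_i-w_i')\leq\frac12\cdot\frac1n\sum_i(w_i-w_i')\;.
\end{equation}
Safe weights have lost inlier mass at most $\eps$. By Lemma~\ref{lem:stab}(ii),
\begin{equation}\label{eq:lower}
\bA_w\succeq(1-2\gamma)\s\qquad\text{for every safe }w.
\end{equation}
We begin by discarding points of very large norm. This standard step is analyzed in Appendix~\ref{app:prelim}.

\begin{lemma}[Pruning]\label{lem:prune}
In Setting~\ref{set:main}, let $w$ be safe. With $O(\ell)$ products, one can compute $w'\leq w$ and $\mu_0\geq0$ such that the following holds with probability at least $1-\delta/4$. The vector $w'$ is safe, $\|x_i\|^2\leq\mu_0/2$ whenever $w_i'>0$, and $\mu_0\leq60nd\lambda_1/\eps$.
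\end{lemma}

\section{Accelerated Robust PCA}\label{sec:accel}

\paragraph{Organization}
This section proves the gap-free part of our results. Section~\ref{sec:resolvent} defines the filter, and Section~\ref{sec:cert} gives a certificate of large true variance. Section~\ref{sec:potential} analyzes one round of the algorithm. Section~\ref{sec:proof} bounds the number of rounds.

Besides a direction, the algorithm returns its weights and an upper bound on $\|\bA_w\|$. We will need both in Section~\ref{sec:spectrum}.

\begin{theorem}\label{thm:certify}
There is an absolute constant $K\geq100$ for which the following holds in Setting~\ref{set:main}. Let $w$ be safe and $\Delta\in[\gamma,1/K]$. With probability at least $1-\delta$, the procedure $\textsc{Certify}(w,\Delta)$ returns safe weights $w'\leq w$, a number $\mu$ and a unit vector $u$ with
\[
\bA_{w'}\preceq\mu\bI\qquad\text{and}\qquad\mu\leq(1+K\Delta)\,u^\top\s u\;.
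\]
It has cost $\cC(\Delta)$. Its first implementation uses $O(\ell^4/\sqrt{\Delta})$ products.
\end{theorem}

By \eqref{eq:lower}, the output satisfies
\begin{equation}\label{eq:output}
(1-2\gamma)\lambda_1\leq\mu\leq(1+K\Delta)\lambda_1\qquad\text{and}\qquad\err(u)\leq2K\Delta\lambda_1\;.
\end{equation}
So $\Delta=\gamma$ already gives the error of \cite[Theorem 3.1]{DKPP23} with $O(\ell^4/\sqrt\gamma)$ products.

Throughout the section we fix
\[
\alpha=10^{-6},\qquad p=\lceil C_0\ell\rceil,\qquad\xi=2^{-p},
\]
where $C_0$ is a sufficiently large absolute constant. We assume that Lemma~\ref{lem:prune} has been applied successfully. If $\mu_0=0$, then $\bA_w=\s=0$ and there is nothing to prove. So let $\mu_0>0$, and hence $\lambda_1>0$.

The state of the algorithm is a pair $(w,\mu)$. We call it \emph{admissible} if $w$ is safe and at most the pruned weights, $\mu\leq\mu_0$, and $\bA_w\preceq(1-\Delta/2)\mu\bI$. For such a state, define
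\[
\bR=(\mu\bI-\bA_w)^{-1},\qquad r=\|\bR\|,\qquad\Phi=\tr(\bR^{2p+1})\;.
\]
We call $\Phi$ the potential. Every admissible state satisfies
\begin{equation}\label{eq:adm}
\bR^{-1}\succeq\tfrac{\gamma\mu}{2}\bI,\qquad\lambda_1\leq\tfrac43\mu,\qquad\xi\mu_0\leq\gamma^2\mu\;.
\end{equation}
The second bound follows from \eqref{eq:lower}. The third follows from $\mu_0/\mu\leq80nd/\eps$ and the choice of $p$.

\subsection{A Nonlinear Resolvent}\label{sec:resolvent}

Fix an admissible state and a number $L>0$. For a \emph{level} $\theta>0$, define
\[
\varphi_\theta(t)=\min\left\{1,\frac{(t^2-L)_+}{\theta}\right\},\qquad\psi_\theta(t)=\int_0^t\varphi_\theta(t')\,dt'\;.
\]
Filtering along $y$ at level $\theta$ produces weights $w^{\theta,y}$ and removes mass $m_\theta(y)$, where
\[
w_i^{\theta,y}=w_i\big(1-\varphi_\theta(x_i^\top y)\big),\qquad m_\theta(y)=\frac1n\sum_iw_i\varphi_\theta(x_i^\top y)\;.
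\]
We choose $y$ by solving the equation $\Gamma_\theta(y)=z$, where
\[
\Gamma_\theta(y)=\bR^{-1}y+\frac1n\sum_iw_i\psi_\theta(x_i^\top y)\,x_i\;.
\]
The vector $\Gamma_\theta(y)-z$ is the gradient of \eqref{eq:F} for $\rho_i'(t)=t-\psi_\theta(t)$. Hence Lemma~\ref{lem:solver} solves this equation, with $s=\Delta/2$.

\begin{lemma}\label{lem:stein}
The map $\Gamma_\theta$ has an inverse $f_\theta:\R^d\to\R^d$ that is $r$-Lipschitz and satisfies $f_\theta(0)=0$. For $z\sim\cN(0,\bC)$ and $y=f_\theta(z)$,
\[
\E\,\tr\Big(\bC\,(\mu\bI-\bA_{w^{\theta,y}})^{-1}\Big)=\E[z^\top y]\;.
\]
\end{lemma}
\begin{proof}
Since $\varphi_\theta$ is continuous, $\Gamma_\theta$ is continuously differentiable, with
\begin{equation}\label{eq:jac}
D\Gamma_\theta(y)=\bR^{-1}+\frac1n\sum_iw_i\varphi_\theta(x_i^\top y)x_ix_i^\top=\mu\bI-\bA_{w^{\theta,y}}\succeq\bR^{-1}\succeq\bI/r\;.
\end{equation}
Thus $\Gamma_\theta$ is the gradient of a strongly convex function, so it is a bijection of $\R^d$. It fixes $0$. By the inverse function theorem, $f_\theta$ is continuously differentiable and $Df_\theta(z)=(\mu\bI-\bA_{w^{\theta,y}})^{-1}$. This matrix has norm at most $r$. Now apply Fact~\ref{fact:stein}.
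\end{proof}

\subsection{Certificate Lemma}\label{sec:cert}

The next lemma shows that $y$ has large true variance if it is much longer than $\Gamma_\theta(y)$ and its filter removes little mass.

\begin{lemma}[Certificate]\label{lem:cert}
For all $y\in\R^d$ and $\theta>0$,
\[
\mu\|y\|^2-(1+\gamma)\,y^\top\s y\;\leq\;2y^\top\Gamma_\theta(y)+\eps L+\theta\,m_\theta(y)\;.
\]
\end{lemma}
\begin{proof}
We claim that every real $t$ satisfies
\[
t^2\leq L+\theta\varphi_\theta(t)+2t\psi_\theta(t)\;.
\]
All three terms on the right are nonnegative. Let $a=\sqrt{L+\theta}$. If $|t|\leq a$, then $\theta\varphi_\theta(t)=(t^2-L)_+$ and the claim holds. If $|t|>a$, the first two terms sum to $a^2$, and $2t\psi_\theta(t)\geq2|t|(|t|-a)\geq t^2-a^2$.

Put $t_i=x_i^\top y$. We apply Lemma~\ref{lem:stab}(i) to the inliers and the claim to the outliers. Since $\sum_ib_i=\eps$ and $b_i\leq1/n$,
\[
y^\top\bA_wy\leq\sum_ig_it_i^2+\sum_ib_iw_it_i^2\leq(1+\gamma)y^\top\s y+\eps L+\theta\,m_\theta(y)+\frac2n\sum_iw_it_i\psi_\theta(t_i)\;.
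\]
Add the inequality $\mu\|y\|^2-y^\top\bA_wy=y^\top\bR^{-1}y\leq2y^\top\bR^{-1}y$ to finish the proof.
\end{proof}

\subsection{Halving the Potential Function}\label{sec:potential}

Algorithm~\ref{alg:round} describes one round. It uses the following subroutine, which we call \textsc{Sample}: draw $\omega\sim\cN(0,\bI)$ and return a vector within distance $\xi r^p$ of $\bR^p\omega$.

To implement \textsc{Sample}, we call Lemma~\ref{lem:solver} $p$ times in sequence, with $\rho_i(t)=t^2/2$ and $\tau=\xi/(2p(1+\|\omega\|))$. Each call maps a vector $z$ to $\bR(z+e)$ for some $\|e\|\leq\tau\|z\|$. The final error is therefore at most $((1+\tau)^p-1)r^p\|\omega\|\leq\xi r^p$. This does not require knowing $r$.

\begin{algorithm}[ht]
\caption{\textsc{Round}$(w,\mu)$}\label{alg:round}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Let $v\gets\textsc{Sample}$. Set $\widehat r=\sqrt2\,\|v\|^{1/p}$, $Y=2\widehat r/\alpha$, $L=4\gamma\mu Y^2/\eps$ and $\cT=\{L,2L,4L,\dots,2^pL\}$.
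\item Generate two independent \emph{probes} $(y_\theta)_{\theta\in\cT}$ and $(y'_\theta)_{\theta\in\cT}$, each as follows.
\begin{enumerate}[nosep]
\item Let $z$ be a fresh output of \textsc{Sample}, divided by $\|v\|$.
\item If $\|z\|>1/\alpha$, \emph{discard} the probe by setting $y_\theta=0$ for all $\theta$.
\item Otherwise, for each $\theta\in\cT$, find $y_\theta$ with $\|\Gamma_\theta(y_\theta)-z\|\leq\xi$.
\end{enumerate}
\item Using the first probe, call $\theta$ \emph{heavy} if $\theta\,m_\theta(y_\theta)\geq10\eps L$, and \emph{light} otherwise.
\item If some light $\theta$ has $\|y_\theta\|\geq\alpha\widehat r$, return $\widehat r$ and the \emph{witness} $u=y_\theta/\|y_\theta\|$.
\item Otherwise, if there is a heavy level, let $\theta_0$ be the smallest one. Set $w_i\gets w_i(1-c_i)$, where
\[
c_i=\max\Big\{\varphi_{\theta_0}(x_i^\top y_{\theta_0}),\ \max_{\theta\in\cT,\ \theta\geq\theta_0/2}\varphi_\theta(x_i^\top y'_\theta)\Big\}\;.
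\]
\end{enumerate}
\end{algorithm}

Call a round \emph{regular} if $r\leq\widehat r\leq2r$. This depends only on $v$.

\begin{lemma}\label{lem:round}
A round that starts in an admissible state is regular with probability at least $1-2^{-p/3}$. In a regular round:
\begin{enumerate}[label=(\roman*),nosep]
\item all vectors $y_\theta,y_\theta'$ have norm at most $Y$, and the level $L$ is light;
\item the weights remain safe;
\item any witness satisfies $u^\top\s u\geq\mu-C_1(1/\widehat r+\gamma\mu)$, where $C_1=200\alpha^{-4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regularity means that $2^{-p/2}\leq\|v\|/r^p\leq2^{p/2}$. If $e$ is a top unit eigenvector of $\bR$, then $|e^\top\omega|-\xi\leq\|v\|/r^p\leq\|\omega\|+\xi$. So regularity fails with probability at most $2\cdot2^{-p/2}+4d\,2^{-p}\leq2^{-p/3}$.

(i) A probe that is not discarded has $\|y_\theta\|\leq r\|\Gamma_\theta(y_\theta)\|\leq r(1/\alpha+\xi)\leq Y$. For any $\|y\|\leq Y$, \eqref{eq:adm} gives $3\gamma\,y^\top\s y/\eps\leq L$. Lemma~\ref{lem:stab}(iii) then gives
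\begin{equation}\label{eq:inlier-loss}
\sum_ig_i\varphi_\theta(x_i^\top y)\leq\eps L/\theta\;.
\end{equation}
The outliers have total mass $\eps$, so $m_L(y_L)\leq2\eps$. Hence $L$ is light.

(ii) By \eqref{eq:inlier-loss}, Step 5 removes inlier mass at most
\[
\frac{\eps L}{\theta_0}+\sum_{\theta\in\cT,\ \theta\geq\theta_0/2}\frac{\eps L}{\theta}\leq\frac{5\eps L}{\theta_0}\;.
\]
It removes total mass at least $m_{\theta_0}(y_{\theta_0})\geq10\eps L/\theta_0$. So \eqref{eq:safe-step} holds.

(iii) Let $y=y_\theta$ be the vector found in Step 4. It is nonzero, so the probe was not discarded and $\|\Gamma_\theta(y)\|\leq2/\alpha$. Since $\theta$ is light, Lemma~\ref{lem:cert} gives
\[
\mu-(1+\gamma)u^\top\s u\leq\frac{4}{\alpha\|y\|}+\frac{11\eps L}{\|y\|^2}\leq\frac{4}{\alpha^2\widehat r}+\frac{176\gamma\mu}{\alpha^4}\;.
\]
Finally, $\gamma\,u^\top\s u\leq\frac43\gamma\mu$ by \eqref{eq:adm}.
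\end{proof}

The following lemma is the main step of the analysis.

\begin{lemma}[Progress]\label{lem:progress}
Consider a round that starts in an admissible state. With probability at least $\alpha^2/8$, it is regular and either returns a witness or at least halves $\Phi$.
\end{lemma}
\begin{proof}
\emph{Step 1: normalization.}
Let $\nu=\tr(\bR^{2p})=\E\|\bR^p\omega\|^2$, so that $\nu\geq r^{2p}$. By Fact~\ref{fact:quad} and Markov's inequality, $\sqrt\nu/4\leq\|\bR^p\omega\|\leq2\sqrt\nu$ with probability at least $1/3$. So with probability at least $1/4$, the round is regular and $\sqrt\nu/5\leq\|v\|\leq3\sqrt\nu$. Fix such a $v$. The two probes are now independent and identically distributed. It suffices to prove a conditional success probability of $\alpha^2/2$. We may therefore assume that
\begin{equation}\label{eq:nowitness}
\Pr[\text{a witness is returned}]<\alpha^2\;.
\end{equation}
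Note that this event depends only on the first probe.

For a probe with Gaussian vector $\omega$, let $\bar z=\bR^p\omega/\|v\|$. Then $\bar z\sim\cN(0,\bC)$ with $\bC=\bR^{2p}/\|v\|^2$, and $1/9\leq\tr(\bC)\leq25$. The power mean inequality gives $\Phi\geq\nu(\nu/d)^{1/(2p)}\geq r\nu/2$. Hence
\begin{equation}\label{eq:kappa}
\kappa:=\tr(\bC\bR)=\Phi/\|v\|^2\geq r/18\geq\widehat r/36\;.
\end{equation}
We have $\|z-\bar z\|\leq5\xi$. So a probe is discarded with probability at most $\Pr[\|\bar z\|>1/(2\alpha)]\leq100\alpha^2$. Since $f_\theta$ is $r$-Lipschitz, a probe that is not discarded satisfies, for all $\theta\in\cT$,
\begin{equation}\label{eq:close}
\|f_\theta(\bar z)\|\leq Y\qquad\text{and}\qquad\|y_\theta-f_\theta(\bar z)\|\leq6r\xi\leq\min\{\xi Y,\alpha\widehat r\}\;.
\end{equation}
We also record that, by \eqref{eq:adm} and the definition of $L$,
\begin{equation}\label{eq:tiny}
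\xi\|x_i\|^2Y^2/L\leq\gamma/8\qquad\text{whenever }w_i>0\;.
\end{equation}

\emph{Step 2: a critical level.}
Define $\pi(\theta)=\Pr[\|y_\theta\|\geq\alpha\widehat r]$. The level $L$ is always light, so \eqref{eq:nowitness} gives $\pi(L)<\alpha^2$.

We next show that the top level $\theta=L/\xi$ has $\pi(\theta)\geq1/3$. By Fact~\ref{fact:quad} and Markov's inequality, with probability at least $1/3$ we have both $\bar z^\top\bR\bar z\geq\kappa/16$ and $\|\bar z\|\leq10$. In that event the probe is not discarded. Let $y=f_\theta(\bar z)$. Then $\bar z=\bH y$ for $\bH=\int_0^1D\Gamma_\theta(ty)\,dt$. By \eqref{eq:close} and \eqref{eq:tiny}, $\varphi_\theta(t\,x_i^\top y)\leq\gamma/8$ whenever $w_i>0$ and $t\in[0,1]$. So \eqref{eq:jac} and \eqref{eq:adm} give
\[
\bR^{-1}\preceq\bH\preceq\bR^{-1}+\tfrac\gamma8\bA_w\preceq2\bR^{-1}\;.
\]
It follows that $\bar z^\top y=\bar z^\top\bH^{-1}\bar z\geq\kappa/32$, and hence $\|y\|\geq\kappa/320\geq2\alpha\widehat r$. By \eqref{eq:close}, $\|y_\theta\|\geq\alpha\widehat r$, as claimed.

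Let $\theta_*$ be the largest level in $\cT$ with $\pi(\theta_*)\leq2\alpha^2$. The two bounds show that $\theta_*$ exists and that $2\theta_*\in\cT$. The level $\theta_*$ appears only in the analysis, and it does not depend on the outcome of either probe.

\emph{Step 3: the first probe activates the critical level.}
Let $\cE$ be the event that $\|y_{2\theta_*}\|\geq\alpha\widehat r$ and no witness is returned. It depends only on the first probe. Since $\pi(2\theta_*)>2\alpha^2$, \eqref{eq:nowitness} gives $\Pr[\cE]\geq\alpha^2$. On $\cE$ the level $2\theta_*$ must be heavy. So the weights are updated with $\theta_0\leq2\theta_*$, and the new weights $w^+$ satisfy
\begin{equation}\label{eq:activated}
w_i^+\leq w_i\big(1-\varphi_{\theta_*}(x_i^\top y'_{\theta_*})\big)\;.
\end{equation}

\emph{Step 4: the second probe shrinks the resolvent.}
Write $\bar z'$ for the vector $\bar z$ of the second probe. Put
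\[
\bar y=f_{\theta_*}(\bar z'),\qquad\bar w=w^{\theta_*,\bar y},\qquad\bar{\bR}=(\mu\bI-\bA_{\bar w})^{-1}\;.
\]
Consider the event that the second probe is discarded or has $\|y'_{\theta_*}\|\geq\alpha\widehat r$. Its probability is at most $102\alpha^2$. Outside this event, $\|\bar y\|\leq2\alpha\widehat r$ by \eqref{eq:close}. On the event, we use $\|\bar y\|\leq r\|\bar z'\|$. Lemma~\ref{lem:stein}, the Cauchy--Schwarz inequality and Fact~\ref{fact:quad} give
\begin{align*}
\E\,\tr(\bC\bar{\bR})=\E[\bar y^\top\bar z']
&\leq2\alpha\widehat r\,\E\|\bar z'\|+r\sqrt{102\alpha^2\,\E\|\bar z'\|^4}\\
&\leq(10+25\sqrt{306})\,\alpha\widehat r\leq450\alpha\widehat r\leq\kappa/16\;,
\end{align*}
where the last step uses \eqref{eq:kappa}. Let $\cE'$ be the event that the second probe is not discarded and $\tr(\bC\bar{\bR})\leq\kappa/4$. By Markov's inequality, $\Pr[\cE']\geq3/4-100\alpha^2\geq1/2$.

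\emph{Step 5: conclusion.}
The events $\cE$ and $\cE'$ are independent, so both hold with probability at least $\alpha^2/2$. Suppose that they do. Since $\theta_*\geq L$, we have $|\varphi_{\theta_*}(t)-\varphi_{\theta_*}(t')|\leq|t^2-t'^2|/L$. By \eqref{eq:close} and \eqref{eq:tiny}, every $i$ with $w_i>0$ satisfies
\[
|\varphi_{\theta_*}(x_i^\top y'_{\theta_*})-\varphi_{\theta_*}(x_i^\top\bar y)|\leq2\xi\|x_i\|^2Y^2/L\leq\gamma/4\;.
\]
So \eqref{eq:activated} gives $w^+\leq\bar w+\frac\gamma4w$. Because $\bar{\bR}^{-1}\succeq\bR^{-1}\succeq\frac{\gamma\mu}2\bI$,
\[
\mu\bI-\bA_{w^+}\succeq\bar{\bR}^{-1}-\tfrac{\gamma\mu}{4}\bI\succeq\tfrac12\bar{\bR}^{-1}\;.
\]
The new resolvent thus satisfies $\bR_+\preceq2\bar{\bR}$. It also satisfies $\bR_+\preceq\bR$, as $w^+\leq w$. By Fact~\ref{fact:trace},
\[
\tr(\bR_+^{2p+1})\leq\tr(\bR^{2p}\bR_+)\leq2\|v\|^2\,\tr(\bC\bar{\bR})\leq\|v\|^2\kappa/2=\Phi/2\;.\qedhere
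\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:certify}}\label{sec:proof}

\begin{algorithm}[ht]
\caption{\textsc{Certify}$(w,\Delta)$}\label{alg:certify}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Prune $w$ by Lemma~\ref{lem:prune} and set $\mu\gets\mu_0$. If $\mu_0=0$, return $(w,0,u)$ for any unit vector $u$.
\item Run $\textsc{Round}(w,\mu)$ up to $p^2$ times. Whenever a round returns $\widehat r$ and a witness $u$:
\begin{enumerate}[nosep]
\item if $1/\widehat r\leq\Delta\mu$, return $(w,\mu,u)$;
\item otherwise perform a \emph{shift}, $\mu\gets\mu-1/(2\widehat r)$.
\end{enumerate}
\item Return FAIL.
\end{enumerate}
\end{algorithm}

\subsubsection{Correctness}

We analyze Algorithm~\ref{alg:certify} up to its first irregular round, if there is one.

\paragraph{The state stays admissible.}
Initially $\bA_w\preceq\frac{\mu_0}2\bI$. Filtering preserves admissibility by Lemma~\ref{lem:round}(ii). A shift changes $\mu-\|\bA_w\|$ from $1/r$ to
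\[
\frac1r-\frac1{2\widehat r}\geq\frac1{2\widehat r}>\frac{\Delta\mu}2\;,
\]
so it also preserves admissibility.

\paragraph{Any output is correct.}
At termination, Lemma~\ref{lem:round}(iii) gives $u^\top\s u\geq(1-2C_1\Delta)\mu$. Set $K=4C_1$. As $K\Delta\leq1$, it follows that $\mu\leq(1+K\Delta)u^\top\s u$.

\paragraph{There are few shifts.}
Let $h=\mu-(1-2\gamma)\lambda_1$. Just before a shift, $\gamma\mu\leq\Delta\mu<1/\widehat r$. By \eqref{eq:lower} and Lemma~\ref{lem:round}(iii),
\[
\tfrac34\gamma\lambda_1<\frac1{\widehat r}\leq\frac1r\leq h\leq\mu-u^\top\s u+2\gamma\lambda_1\leq\frac{2C_1+3}{\widehat r}\;.
\]
The shift therefore multiplies $h$ by at most $1-1/(4C_1+6)$. Initially $h\leq60nd\lambda_1/\eps$. So there are at most $S=O(\ell)$ shifts, with an implied constant that does not depend on $C_0$.

\paragraph{There are few halvings.}
Initially $\Phi\leq d(2/\mu_0)^{2p+1}$, and at all times $\Phi\geq d(1/\mu_0)^{2p+1}$. Filtering does not increase $\Phi$. A shift at most doubles each eigenvalue of $\bR$, so it multiplies $\Phi$ by at most $2^{2p+1}$. Hence at most $(2p+1)(S+1)$ rounds halve $\Phi$.

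\paragraph{Termination.}
We have shown that at most $(2p+2)(S+1)$ rounds return a witness or halve $\Phi$. For large $C_0$, this is less than $\alpha^2p^2/16$. By Lemma~\ref{lem:progress}, each round has one of these outcomes with conditional probability at least $\alpha^2/8$. By comparison with a binomial variable and the Chernoff bound, the probability of completing $p^2$ regular rounds without terminating is at most $\exp(-\alpha^2p^2/64)\leq\delta/4$. An irregular round occurs with probability at most $p^22^{-p/3}\leq\delta/4$. Pruning fails with probability at most $\delta/4$.

\subsubsection{Runtime Analysis}

Each round makes $O(p)$ calls to Lemma~\ref{lem:solver} with $s=\Delta/2$, and it uses $O(p)$ further products. With probability at least $1-\delta/8$, all the Gaussian vectors have norm at most $2^p$. In that case every call has $\log\frac{2}{s\tau}=O(\ell)$. The first implementation thus uses $O(p^2\cdot p\cdot\ell/\sqrt\Delta)=O(\ell^4/\sqrt\Delta)$ products.

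The second implementation makes the same $O(\ell^3)$ calls. By the exponential tail in Lemma~\ref{lem:solver}, it exceeds its time bound with probability at most $\delta/8$. We abort any run that exceeds its budget. The failure probabilities sum to at most $\delta$, which proves Theorem~\ref{thm:certify}.\qed

\section{Adapting to the Spectrum}\label{sec:spectrum}

\paragraph{Organization}
We now make both the cost and the error depend on the spectrum of $\s$. Section~\ref{sec:gap} treats the cost, and Section~\ref{sec:error} treats the error. Section~\ref{sec:deduce} deduces the theorems of the introduction. We assume $\lambda_1>0$, since otherwise every unit vector is optimal.

\begin{theorem}\label{thm:general}
In Setting~\ref{set:main}, let $\beta\in[\gamma,1]$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:full} has cost $\cC(\min\{\beta,\max\{\gamma,\gap\}\})$ and returns a unit vector $u$ with
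\[
\err(u)\leq O(\gamma\lambda_1)\cdot\min\left\{1,\ \frac{\lambda_2-\lambda_d+\beta\lambda_2}{\lambda_1-\lambda_2}\right\}+\eta\lambda_1\;.
\]
\end{theorem}

For a unit vector $u$, let $\bQ_u=\bI-uu^\top$. The points $\bQ_ux_i$ satisfy Setting~\ref{set:main} for the matrix $\bQ_u\s\bQ_u$, with the same masses $g_i,b_i$. A product with the projected data needs one product with the original data. Any unit vector $q\perp u$ has $u^\top\s u+q^\top\s q\leq\lambda_1+\lambda_2$, so $\|\bQ_u\s\bQ_u\|\leq\lambda_2+\err(u)$.

Let $\textsc{Deflate}(w,u,\Delta)$ denote $\textsc{Certify}(w,\Delta)$ run on the projected points. By \eqref{eq:output} and the Courant--Fischer theorem, it returns safe weights $w'\leq w$ and a number $\mu'$ with
\begin{equation}\label{eq:deflate}
\lambda_2(\bA_{w'})\leq\|\bQ_u\bA_{w'}\bQ_u\|\leq\mu'\leq(1+K\Delta)\big(\lambda_2+\err(u)\big)\;.
\end{equation}
Here $\lambda_2(\bA_{w'})$ is the second largest eigenvalue of $\bA_{w'}$. These bounds persist when the weights decrease further.

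\begin{algorithm}[ht]
\caption{\textsc{AcceleratedRobustPCA}}\label{alg:full}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Set $w\gets(1,\dots,1)$. For $\Delta=\frac1{8K},\frac1{16K},\frac1{32K},\dots$, as long as $\Delta\geq\gamma$:
\begin{enumerate}[nosep]
\item $(w,\mu_1,\bar u)\gets\textsc{Certify}(w,\Delta)$, and then $(w,\mu_2)\gets\textsc{Deflate}(w,\bar u,\Delta)$.
\item If $\mu_2\leq(1-2K\Delta)\mu_1$, declare that \emph{a gap is detected} and leave the loop.
\end{enumerate}
\item $(w,\mu_*,u_0)\gets\textsc{Certify}(w,\gamma)$.
\item Let $J=\lceil\log_2(4/\eta)\rceil$ and $\widehat\mu=(1+\gamma)\mu_*$. For $k=0,\dots,J-1$:
\begin{enumerate}[nosep]
\item Update $w$ by $\textsc{Deflate}(w,u_k,\min\{\beta,1/K\})$.
\item Starting from $u_0$, apply $(\widehat\mu\bI-\bA_w)^{-1}$ and normalize, $J$ times. Use the solver with $\tau=\eta/100$. Call the result $u_{k+1}$.
\end{enumerate}
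\item Let $V(u)=\frac1n\sum_i\min\{(x_i^\top u)^2,4\gamma\mu_*/\eps\}$. Return $u_J$ if $V(u_J)\geq V(u_0)-14\gamma\mu_*$, and return $u_0$ otherwise.
\end{enumerate}
If a gap is detected, Steps 2 and 3(b) use the solver of Lemma~\ref{lem:hyper}, with the last values of $\bar u$ and $\Delta$.
\end{algorithm}

The algorithm calls \textsc{Certify} $O(\log\frac{2}{\gamma\eta})$ times in total. We divide the failure probability among these calls and the remaining solver calls. From now on we assume that all of them succeed within their time bounds.

\subsection{Improving the Runtime under an Eigengap}\label{sec:gap}

\begin{lemma}\label{lem:hyper}
Let $F$ be as in \eqref{eq:F}, with $\bA_w\preceq(1-\gamma/2)\mu\bI$. Suppose that we are given $s\geq\gamma$ and a unit vector $u$ with $\|\bQ_u\bA_w\bQ_u\|\leq(1-s)\mu$. Then we can find $y$ with $\|\nabla F(y)\|\leq\tau\|\nabla F(0)\|$ by $O(\log\frac{2}{\gamma\tau})$ calls to Lemma~\ref{lem:solver}. Each call has parameter $s$ and accuracy $s\gamma\tau/12$.
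\end{lemma}
\begin{proof}
Let $N=\|\nabla F(0)\|$, let $y^*$ minimize $F$, and let $a^*=u^\top y^*$. Strong convexity gives $|a^*|\leq2N/(\gamma\mu)$. Let $y_a$ minimize $F$ on the hyperplane $\{y:u^\top y=a\}$. Then $\nabla F(y_a)=\chi(a)u$ for a scalar $\chi(a)$. Since $F$ is convex and $\mu$-smooth,
\[
\chi(a)(a-a^*)=\nabla F(y_a)^\top(y_a-y^*)\geq\chi(a)^2/\mu\;.
\]
So $|\chi(a)|\leq\mu|a-a^*|$, and a nonzero $\chi(a)$ has the sign of $a-a^*$.

We search for $a^*$ by bisection on $[-2N/(\gamma\mu),2N/(\gamma\mu)]$. At a midpoint $a$, consider $y'\mapsto F(au+y')$ on $u^\perp$. Up to a constant, this function has the form \eqref{eq:F} with points $\bQ_ux_i$. Its gradient at $0$ has norm at most $N+\mu|a|\leq3N/\gamma$. One solver call therefore gives a point $y$ on the hyperplane with $\|\bQ_u\nabla F(y)\|\leq s\tau N/4$. The restriction is $s\mu$-strongly convex, so $\|y-y_a\|\leq\tau N/(4\mu)$. Hence $\|\nabla F(y)-\chi(a)u\|\leq\tau N/4$.

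If $\|\nabla F(y)\|\leq\tau N$, we stop. Otherwise $|\chi(a)|>3\tau N/4$, so $u^\top\nabla F(y)$ has the sign of $a-a^*$ and we halve the interval. The second case requires $|a-a^*|>3\tau N/(4\mu)$. It can thus occur only $O(\log\frac2{\gamma\tau})$ times.
\end{proof}

\begin{lemma}\label{lem:detect}
Every value of $\Delta$ used in Step 1 is at least $\gap/(16K)$. If no gap is detected, then $\gap<16K\gamma$. If a gap is detected at the value $\Delta$, then all later weights satisfy
\begin{equation}\label{eq:detected}
\lambda_2(\bA_w)\leq\|\bQ_{\bar u}\bA_w\bQ_{\bar u}\|\leq(1-K\Delta)\lambda_1\;.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $8K\Delta\leq\gap$. By \eqref{eq:output} and \eqref{eq:deflate},
\[
\mu_2\leq(1+K\Delta)(\lambda_2+2K\Delta\lambda_1)\leq\lambda_2+5K\Delta\lambda_1\leq(1-3K\Delta)\lambda_1\leq(1-2K\Delta)\mu_1\;.
\]
So the test in Step 1(b) can fail only when $\gap<8K\Delta$. The value $\Delta$ starts at $1/(8K)$ and is halved after each failure, which proves the first claim. If every test fails, the last value is below $2\gamma$, which proves the second. When the test passes, $\mu_2\leq(1-2K\Delta)(1+K\Delta)\lambda_1\leq(1-K\Delta)\lambda_1$. Together with \eqref{eq:deflate}, this gives \eqref{eq:detected}.
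\end{proof}

\begin{proof}[Proof of the cost bound in Theorem~\ref{thm:general}]
Let $s_0=\max\{\gamma,\gap\}$. By Lemma~\ref{lem:detect}, Step 1 has cost $\cC(s_0)$. Step 3(a) has cost $\cC(\beta)$, and Step 4 uses two products.

Steps 2 and 3(b) make $\tO(1)$ solver calls. In each of them, the value of $\mu$ in \eqref{eq:F} satisfies $\bA_w\preceq(1-\gamma/2)\mu\bI$, and hence $\mu\geq(1-2\gamma)\lambda_1$. If no gap is detected, then $s_0=O(\gamma)$ and Lemma~\ref{lem:solver} suffices. If a gap is detected, then $(1-K\Delta)\lambda_1\leq(1-\Delta)\mu$. By \eqref{eq:detected}, Lemma~\ref{lem:hyper} applies with $s=\Delta\geq s_0/(16K)$. In both cases these steps have cost $\cC(s_0)$.
\end{proof}

\subsection{Improving the Error}\label{sec:error}

The matrix $\bA_w$ need not be close to $\s$ in operator norm. The next lemma uses only a one-sided comparison and the two largest eigenvalues.

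\begin{lemma}\label{lem:eig}
Let $\bA\succeq\bS$ be symmetric, with eigenvalues $a_1>a_2\geq\dots\geq a_d$ and $s_1\geq\dots\geq s_d$. The top unit eigenvector $e$ of $\bA$ satisfies
\[
s_1-e^\top\bS e\leq\frac{(a_1-s_1)(a_2-s_d)}{a_1-a_2}\;.
\]
\end{lemma}
\begin{proof}
Subtracting $s_d\bI$ from both matrices, we may assume that $s_d=0$. Adding a small multiple of $\bI$ to $\bA$ and taking a limit, we may assume that $a_2>0$. Let $q$ be a top unit eigenvector of $\bS$, and put $t=1-(e^\top q)^2$. We have
\[
\bH:=a_1ee^\top+a_2(\bI-ee^\top)\succeq\bA\succeq\bS\succeq s_1qq^\top\;.
\]
Therefore $1\geq s_1q^\top\bH^{-1}q=s_1\big((1-t)/a_1+t/a_2\big)$. This rearranges to $s_1t\leq a_2(a_1-s_1)/(a_1-a_2)$. Finally, $e^\top\bS e\geq s_1(1-t)$.
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:general}]
\emph{The final selection.}
Let $u$ be any unit vector, and let $\sigma=u^\top\s u$, so that $\sigma\leq\frac43\mu_*$. Lemma~\ref{lem:stab} gives
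\[
(1-2\gamma)\sigma-3\gamma\sigma\leq V(u)\leq(1+\gamma)\sigma+4\gamma\mu_*\;.
\]
Hence $|V(u)-\sigma|\leq7\gamma\mu_*$. If Step 4 returns $u_J$, then $\err(u_J)\leq\err(u_0)+28\gamma\mu_*$. If it returns $u_0$, then $\err(u_0)<\err(u_J)$. By \eqref{eq:output}, in both cases the output satisfies
\begin{equation}\label{eq:select}
\err(u)\leq\min\{O(\gamma\lambda_1),\ \err(u_J)\}\;.
\end{equation}

\emph{Small gap.}
Suppose that $\gap<1024K\gamma$. As $\gamma_0$ is small, $\lambda_2\geq\lambda_1/2$. Then $\beta\lambda_2/(\lambda_1-\lambda_2)\geq1/(2048K)$, and \eqref{eq:select} proves the theorem.

\emph{Large gap.}
Suppose that $\gap\geq1024K\gamma$. By Lemma~\ref{lem:detect}, a gap is detected at some $\Delta\geq\gap/(16K)$. Fix $k$, and consider $\bA_w$ in Step 3(b). Let $a_1,a_2$ be its two largest eigenvalues, and let $e$ be its top unit eigenvector. By \eqref{eq:lower} and \eqref{eq:output},
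\[
(1-2\gamma)\lambda_1\leq a_1\leq\mu_*\leq(1+K\gamma)\lambda_1\;.
\]
With \eqref{eq:detected}, this gives
\begin{equation}\label{eq:Agap}
a_1-a_2\geq(K\Delta-2\gamma)\lambda_1\geq\frac{K\Delta\lambda_1}{2}\geq\frac{\lambda_1-\lambda_2}{32}\geq32K\gamma\lambda_1\;.
\end{equation}

We first show that $u_{k+1}$ is close to $e$. We have $u_0^\top\bA_wu_0\geq(1-2\gamma)(1-2K\gamma)\lambda_1\geq a_1-4K\gamma\lambda_1$. So $\sin^2\angle(u_0,e)\leq1/8$ by \eqref{eq:Agap}. Also $\widehat\mu-a_1\leq2K\gamma\lambda_1$. Multiplication by $(\widehat\mu\bI-\bA_w)^{-1}$ therefore scales the tangent of the angle to $e$ by at most $(\widehat\mu-a_1)/(\widehat\mu-a_2)\leq1/16$. An inexact solve first perturbs the unit input vector by at most $\tau=\eta/100$, which turns a tangent $t\leq1$ into at most $2(t+\tau)$. One step thus maps $t$ to at most $(t+\tau)/8$. After $J$ steps the tangent is at most $8^{-J}+\tau/7\leq\eta/8$. The nonzero eigenvalues of $u_{k+1}u_{k+1}^\top-ee^\top$ are $\pm\sin\angle(u_{k+1},e)$, so
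\[
\err(u_{k+1})\leq\err(e)+\eta\lambda_1/8\;.
\]

Next we bound $\err(e)$. By \eqref{eq:deflate}, $a_2\leq\lambda_2+K\beta\lambda_2+2\err(u_k)$. Apply Lemma~\ref{lem:eig} with $\bS=(1-2\gamma)\s$, and use \eqref{eq:Agap}:
\begin{align*}
\err(e)&\leq\frac{(K+2)\gamma\lambda_1}{1-2\gamma}\cdot\frac{a_2-(1-2\gamma)\lambda_d}{a_1-a_2}\\
&\leq\frac{64K\gamma}{\gap}\Big(\lambda_2-\lambda_d+(K+2)\beta\lambda_2+2\err(u_k)\Big)\;.
\end{align*}
The coefficient of $\err(u_k)$ is at most $1/2$. Consequently,
\[
\err(u_{k+1})\leq E+\tfrac12\err(u_k)+\eta\lambda_1/8,\qquad\text{where }E=64K(K+2)\gamma\lambda_1\frac{\lambda_2-\lambda_d+\beta\lambda_2}{\lambda_1-\lambda_2}\;.
\]
Iterating gives $\err(u_J)\leq2E+\eta\lambda_1/4+2^{-J}\lambda_1\leq2E+\eta\lambda_1$. Together with \eqref{eq:select}, this completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:matvec}}\label{sec:deduce}

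For Theorem~\ref{thm:matvec}, take $\beta=1$ in Theorem~\ref{thm:general}. We have $\lambda_1\min\{1,2\lambda_2/(\lambda_1-\lambda_2)\}\leq3\lambda_2$, as one sees by comparing $\lambda_2$ with $\lambda_1/3$.

For Theorem~\ref{thm:main}, we use the following known fact (\cite{JLT20}; see \cite[Section 2.2]{DKPP23}). With probability at least $0.995$, the uniform distribution on $n\geq Cd/\eps^2$ independent subgaussian samples is $(21\eps,\gamma')$-stable with respect to $\s$, for some $\gamma'=\Theta(\eps\log(1/\eps))$. At least $(1-\eps)n$ samples survive the adversary. The uniform distribution on the survivors is then $(20\eps,\gamma')$-stable, so Setting~\ref{set:main} holds with parameter $\gamma'$. Apply Theorem~\ref{thm:general} with $\beta=\gamma'$ and $\delta=0.005$. The second implementation takes time $\tO(nd)$, because
\[
n^{3/4}d^{5/4}/\sqrt{\gamma'}=nd\,\big(d/(n\gamma'^2)\big)^{1/4}\leq nd\;.
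\]

\section{Conclusion}

We have shown that robust PCA needs the same number of matrix-vector products as ordinary PCA, up to logarithmic factors. We have also shown that its error can adapt to the spectrum in nearly-linear time.

The speedup carries over to several components. By \cite[Theorem 1]{JKL24}, deflation with a $(1-\gamma)$-approximate routine for one component yields $k$ orthonormal vectors that capture variance at least $(1-\gamma)\sum_{i\leq k}\lambda_i$. Since stability survives projection, Theorem~\ref{thm:certify} gives a $(1-O(\gamma))$-approximation for $k$ components with $\tO(k/\sqrt\gamma)$ products. When $n\geq d/\gamma^2$, it does so in time $\tO(ndk)$.

Some questions remain. Our constants are very large, and the gap-free upper bound has four logarithmic factors where the lower bound has one. Our algorithm also keeps a weight for every point, so it does not address the single-pass setting of~\cite{DKPP23}. Finally, we do not know whether \eqref{eq:main} is the best error that efficient algorithms can achieve from $\tO(d/\eps^2)$ samples when $\s$ is not spiked.

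\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
We have $s\mu\bI\preceq\mu\bI-\bA_w\preceq\nabla^2F\preceq\mu\bI$. Therefore
\[
2s\mu\,(F(y)-\min F)\leq\|\nabla F(y)\|^2\leq2\mu\,(F(y)-\min F)\;,
\]
and it suffices to multiply $F-\min F$ by at most $s\tau^2$. A gradient takes two products and $O(n+d)$ other operations. So Fact~\ref{fact:opt}(i) gives the first claim.

For the second claim, note that $\frac1n\sum_iw_i\|x_i\|^2=\tr(\bA_w)\leq d\mu$. Let $k_i=\max\{1,\lceil w_i\|x_i\|^2/(d\mu)\rceil\}$ and $N=\sum_ik_i$, so that $N\leq2n$. Then $F$ is the average of $N$ functions, of which $k_i$ are equal to
\[
\frac\mu2\|y\|^2-\frac{Nw_i}{nk_i}\rho_i(x_i^\top y)-z^\top y\;.
\]
Each of these has Hessian between $-2d\mu\bI$ and $\mu\bI$, and its gradient takes time $O(d)$. Apply Fact~\ref{fact:opt}(ii) with accuracy $s\tau^2/4$, and stop the run at four times the bound on its expected length. By Markov's inequality, the attempt succeeds with probability at least $1/2$. One full gradient, computed in time $O(nd)$, tells us whether it did. We repeat with fresh randomness until an attempt succeeds.
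\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Multiply $\bX$ by $O(\log(2n/\delta))$ independent Gaussian vectors. By the Johnson--Lindenstrauss lemma, with probability at least $1-\delta/4$ this yields numbers $N_i\in[\|x_i\|^2,2\|x_i\|^2]$ for all $i$. Let $q$ be the smallest of these numbers such that at most $2\eps n$ indices have $N_i>q$. Set $w_i'=0$ if $N_i>10nq$, and $w_i'=w_i$ otherwise. Let $\mu_0=20nq$. Every remaining point has $\|x_i\|^2\leq\mu_0/2$.

More than $2\eps n$ indices have $N_i\geq q$, and these carry inlier mass more than $\eps$. By Lemma~\ref{lem:stab}(i), $\eps q\leq2\sum_ig_i\|x_i\|^2\leq3\tr(\s)$. This gives $\mu_0\leq60nd\lambda_1/\eps$.

The indices with $N_i\leq q$ have probability at least $1-3\eps$ under $G$. So stability gives $q\geq(1-\gamma)\tr(\s)$. A removed index has $\|x_i\|^2>5nq$ and $g_i\|x_i\|^2\leq(1+\gamma)\tr(\s)\leq2q$. Hence it has $g_i\leq1/(2n)$, and \eqref{eq:safe-step} holds.
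\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Matrix-Vector Products}

We use the rank-one case of the main theorem of~\cite{SER18}. Write $|\bM|=(\bM^2)^{1/2}$.

\begin{fact}[\cite{SER18}]\label{fact:ser}
There are constants $c_1,c_2>0$ with the following property. For $s\in(0,1/2]$ and $d\geq\mathrm{poly}(1/s)$, there is a distribution on symmetric $d\times d$ matrices $\bM$ whose second singular value is at most $(1-s/3)\|\bM\|$, such that the following holds. Any randomized adaptive algorithm that makes at most $c_1\log(d)/\sqrt s$ products with $\bM$ finds a unit vector $u$ with $u^\top|\bM|u\geq(1-s/12)\|\bM\|$ with probability at most $\exp(-d^{c_2})$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\bM$ be drawn as in Fact~\ref{fact:ser}. Draw an $n\times d$ matrix $\bZ$ of independent standard Gaussians, and let $\bX=\bZ\bM$. Given $\bM$, the rows of $\bX$ are independent samples from $\cN(0,\s)$ with $\s=\bM^2$, and $\gap\geq s/3$. Since we know $\bZ$, one product with $\bM$ simulates one product with $\bX$ or $\bX^\top$. If $\err(u)\leq s\lambda_1/12$, then
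\[
u^\top|\bM|u\geq u^\top\bM^2u/\|\bM\|\geq(1-s/12)\|\bM\|\;.
\]
This happens with probability at least $2/3>\exp(-d^{c_2})$. So the algorithm uses more than $c_1\log(d)/\sqrt s$ products.
\end{proof}

\subsection{Information-theoretic Error in the Spiked Model}

We recall the standard two-point argument (cf.~\cite{CGR18}). Fix $\lambda_1>\lambda_2>0$. For a unit vector $q$, let $D_q=\cN(0,\lambda_2\bI+(\lambda_1-\lambda_2)qq^\top)$. The Kullback--Leibler divergence between $D_q$ and $D_{q'}$ is $\frac{(\lambda_1-\lambda_2)^2}{2\lambda_1\lambda_2}\sin^2\angle(q,q')$. Choose $q,q'$ with
\[
\sin^2\angle(q,q')=\min\left\{1,\frac{\eps^2\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\right\}\;.
\]
By Pinsker's inequality, the total variation distance is at most $\eps/2$. The adversary can therefore turn a sample from $D_q$ into one from $D_{q'}$, except with probability $e^{-\Omega(\eps n)}$. The line spanned by any output makes an angle of at least $\angle(q,q')/2$ with $q$ or with $q'$. Under $D_q$, we have $\err(u)=(\lambda_1-\lambda_2)\sin^2\angle(u,q)$. So for $n\geq Cd/\eps^2$, every estimator has error
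\[
\Omega\left(\min\left\{\lambda_1-\lambda_2,\ \frac{\eps^2\lambda_1\lambda_2}{\lambda_1-\lambda_2}\right\}\right)
\]
with constant probability on one of the two instances. In this model every unit vector has error at most $\lambda_1-\lambda_2$. Hence Theorem~\ref{thm:main} matches the bound up to a factor $O(\log^2(1/\eps))$ and the term $\eta\lambda_1$.

\end{document}
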